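# Exact Fidelity-Based Robustness Margins for Quantum Control in Norm-Bounded Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the fidelity-threshold robustness margin of a given piecewise-constant controller when its structured perturbations are norm-bounded operators on an unknown environment. The environment may have any finite dimension and is initially uncorrelated with the system. Any $q$ of the couplings may also be rate-bounded, provided these commute at equal times. A dissipation inequality in the form of linear matrix inequalities is shown to be both sufficient and necessary. For fixed $q$, one semidefinite program determines the worst-case gate fidelity to accuracy $\epsilon$ and yields an environment attaining it to that accuracy. Its size is polynomial in the system dimension, the numbers of structures and control intervals, the time-bandwidth products, and $1/\epsilon$. For perfect nominal gates in dimension $N$, without rate bounds and at a fixed threshold, we also show that first-order sensitivity can overestimate the margin by a factor of order $N^{5/14}$, and by no more.

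## I. Introduction

A quantum gate is useful only if it retains its fidelity under the errors present in the device. O'Neil, Langbein, Weidner, Jonckheere, and Schirmer [1] quantify this by a structured margin, the largest perturbation for which a given controller stays above a fidelity threshold. Building on sensitivity bounds [2], they certify this margin for one constant scalar parameter. Their analysis does not cover simultaneous parameters, variation within the gate, or open systems.

For these larger classes, the available fidelity guarantees are sufficient conditions. Lidar, Zanardi, and Khodjasteh [3] use Hamiltonian norms, and Berberich *et al.* [4] use averaged error generators. Kosut, Lidar, and Rabitz [5] treat a bounded bath of arbitrary finite dimension, including correlated inputs, through aggregate norms for a perfect nominal gate. Failure of such a test does not show that the controller fails. Araújo, Garner, and Navascués [6] give a convergent semidefinite hierarchy for general noncommutative problems with differential constraints, but its matrices grow exponentially with the level.

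In classical robust control, convex scaling tests become necessary when the uncertainty is allowed to be time-varying or operator-valued [7]–[9]. We establish a counterpart for finite-time gate fidelity, where operator-valued uncertainty has a physical meaning: it is a bath. Our test remains necessary at any prescribed rate bound. This matters because composite pulses and dynamical decoupling rely on the noise being slow.

This paper provides the following, for finite-dimensional, initially uncorrelated environments with norm-bounded couplings:

1. A necessary and sufficient linear matrix inequality (LMI) test for the margin. It allows an imperfect nominal gate, any threshold, any number of structures, and rate bounds on a commuting subset of the couplings. At zero rate it gives the margin that [1] bounds from below.
2. A two-sided error bound for the test and a construction of a nearly worst environment. The program has polynomial size when the number of rate-bounded couplings is fixed.
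3. The sharp order $N^{5/14}$ by which first-order sensitivity can overestimate the margin, for perfect nominal gates, no rate bounds, and a fixed threshold.

Several ingredients have precedents. Barnum, Saks, and Szegedy [10] recover a quantum query algorithm from Gram matrices, and [11] uses continuous-time progress functions. Parameter-dependent Lyapunov functions are a standard sufficient test for rate-bounded parameters [12]. The multipliers $Y\succeq\pm Z$ are those of the matrix cube relaxation [13], whose relation to matrix-valued parameters is explained in [14]. What is new here is that such a certificate loses nothing for the fidelity margin.

## II. Quantum dynamics and control problem

The system has dimension $N$. Its nominal Hamiltonian $H(t)$, including the controls, is constant on each of $\tau$ equal intervals of $[0,t_f]$. It generates the propagator $U(t)$, and the target gate is $U_f$. We set $\hbar=1$. The operator, Frobenius, and trace norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_1$.

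System operators act on the first factor of $\mathcal K=\mathbb C^N\otimes\mathbb C^N$. Put $\Phi=N^{-1/2}\sum_x|x\rangle|x\rangle$ and $\Phi_f=U_f\Phi$. Given an environment $\mathcal E$ and a unit vector $e\in\mathcal E$, let $\psi(t)$ be the joint state evolving from $\Phi\otimes e$. The gate fidelity is

$$
\mathcal F=\|(\Phi_f^\dagger\otimes I)\psi(t_f)\|. \tag{1}
$$

Thus $\mathcal F^2$ is the entanglement fidelity of the implemented channel. If $\dim\mathcal E=1$, then $\mathcal F$ is the trace-amplitude fidelity $N^{-1}|\operatorname{Tr}[U_f^\dagger\tilde U(t_f)]|$ of [1], where $\tilde U$ is the perturbed propagator. Mixed environment states are covered by purification.

We use Duhamel's estimate repeatedly. If $\mathrm i\dot\xi=\mathbf H\xi$ with $\mathbf H$ Hermitian, and $\chi$ is Lipschitz, then

$$
\|\xi(t_f)-\chi(t_f)\|\le\|\xi(0)-\chi(0)\|+\int_0^{t_f}\|\mathrm i\dot\chi-\mathbf H\chi\|\,dt. \tag{2}
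$$

We call $\mathrm i\dot\chi-\mathbf H\chi$ the residual of $\chi$.

## III. Structured Perturbations

There are $p$ known Hermitian structures, with $S_j(t)=\alpha_j^{(k)}\hat H_j$ on the $k$th control interval. The perturbed Hamiltonian is

$$
\tilde H(t)=H(t)\otimes I+\sum_{j=1}^pS_j(t)\otimes B_j(t). \tag{3}
$$

Fix $0\le q\le p$ and rates $\beta_1,\dots,\beta_q\ge0$. A finite-dimensional environment is *admissible at level $m$* if:

- each $B_j(t)$ is Hermitian and measurable in $t$, with $\|B_j(t)\|\le m$;
- $\|B_j(t)-B_j(s)\|\le\beta_j|t-s|$ for $j\le q$;
- $B_1(t),\dots,B_q(t)$ commute with one another at each $t$.

The last condition is empty for $q\le1$. Nothing is assumed about commutators at different times or involving $j>q$.

Let $\mathcal F_{\rm wc}(m)$ be the infimum of (1) over admissible environments and their initial states. For $0<\mathcal F_{\rm Th}<\mathcal F_{\rm wc}(0)$, the margin is

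$$
\mathcal M=\sup\{m:\mathcal F_{\rm wc}(m)>\mathcal F_{\rm Th}\}.
$$

The function $\mathcal F_{\rm wc}$ is nonincreasing. Shrinking the $B_j$ and applying (2) shows that it is continuous. Hence $m<\mathcal M$ if and only if $\mathcal F_{\rm wc}(m)>\mathcal F_{\rm Th}$.

If $p=q$ and all rates vanish, joint diagonalization shows that $\mathcal F_{\rm wc}(m)$ is the least fidelity over constant scalar parameters in $[-m,m]^p$. For $p=1$, $\mathcal M$ is then the distance to the first threshold contact studied in [1].

*a) Time-independent baths.* Allowing time dependence in (3) does not change the worst case of the usual system–bath model. The proof uses a finite version of Howland's clock [15].

**Lemma 1.** $\mathcal F_{\rm wc}(m)$ is also the infimum of (1) over Hamiltonians $H\otimes I+\sum_jS_j\otimes B_j+I\otimes H_E$ with constant finite-dimensional $B_j$ and $H_E$, where $\|B_j\|\le m$, the operators $B_1,\dots,B_q$ commute, and $\|[H_E,B_j]\|\le\beta_j$ for $j\le q$.

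*Proof.* Such a bath is admissible in the frame rotating with $H_E$.

Conversely, take an admissible environment. By mollifying the $B_j$ with $j>q$ and using (2), we may assume that all $B_j(t)$ are continuous. Extend them by constants outside $[0,t_f]$. Add a clock with sites $x\in\kappa\mathbb Z\cap[-2,t_f+2]$ and truncated shift $(Tf)(x)=f(x+\kappa)$. Set

$$
B_j^\sharp=\sum_xB_j(x)\otimes|x\rangle\langle x|,\qquad H_E=\frac{T-T^\dagger}{2\mathrm i\kappa}.
$$

These meet the stated conditions, since $\|[T,B_j^\sharp]\|\le\beta_j\kappa$ for $j\le q$.

Choose a smooth $g$ of unit $L^2$ norm supported in $[-w,w]$, with $w<1$, and put $g_t(x)=\sqrt\kappa\,g(x-t)$. As $\kappa\to0$, we have $\|g_t\|\to1$ and $\|\mathrm i\dot g_t-H_Eg_t\|\to0$ uniformly in $t$. The rest of the residual of $\psi(t)\otimes g_t$ has norm at most

$$
\|g_t\|\sum_j\|S_j\|\max_{|x-t|\le w}\|B_j(x)-B_j(t)\|.
$$

Apply (2), and let first $\kappa$ and then $w$ tend to zero. ∎

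*b) Grid environments.* Fix $m>0$ and an integer $n\ge64$. Let $h=m/n$ and $\Gamma=h\{-n,\dots,n\}^q$, which is a single point if $q=0$. Put $c_j=\beta_j$ for $j\le q$ and $c_j=m$ for $j>q$.

A *grid environment* is a finite-dimensional space $\bigoplus_{\mu\in\Gamma}\mathcal E_\mu$, with projections $\Pi_\mu$ and operators $D_j=\sum_\mu\mu_j\Pi_\mu$, governed by

$$
\mathbf H=H\otimes I+I\otimes X_0+\sum_{j\le q}S_j\otimes D_j+\sum_{j>q}S_j\otimes X_j. \tag{4}
$$

Here the $X_j(t)$ are Hermitian, bounded, and measurable. For $1\le j\le q$ we define $X_j=\mathrm i[X_0,D_j]$, and we require $\|X_j\|\le c_j$ for $1\le j\le p$.

Let $\mathcal F_n$ be the infimum of (1) over grid environments. Define

$$
a=m\int_0^{t_f}\sum_j\|S_j\|\,dt,\qquad b=\frac{t_f}{m}\sum_{j\le q}\beta_j.
$$

Set $\epsilon_n=0$ if $q=0$, and otherwise

$$
\epsilon_n=4a\,n^{-2/3}\ln n+2\sqrt q\,(2+a+nb)\,n^{-2}.
$$

Rounding the spectrum of $B_j(t)$ to the grid would violate the rate bound. The next lemma avoids this by enlarging the environment.

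**Lemma 2.** $\mathcal F_{\rm wc}(m)\le\mathcal F_n\le\mathcal F_{\rm wc}(m)+\epsilon_n$.

*Proof.* A grid environment is admissible in the frame rotating with $X_0$. This gives the first inequality. The second is immediate for $q=0$, so let $q\ge1$ and take an admissible environment with trajectory $\psi$. Put

$$
w=\lceil n^{1/3}\rceil,\quad r=\lceil2n^{1/3}\ln n\rceil,\quad n_0=n-w-r>0,\quad \eta=2\sqrt q\,n^{-2}.
$$

We may assume $\eta<1$, since otherwise $\epsilon_n\ge2$.

Adjoin $q$ angles $\theta_j$, and let $D_j=-\mathrm ih\,\partial/\partial\theta_j$ on $L^2$ of the torus. Define

$$
G(t)=\exp\Big(\mathrm i\frac{n_0}{m}\sum_{j\le q}B_j(t)\sin\theta_j\Big),\qquad X_0=\mathrm i\dot GG^\dagger.
$$

Then $\|X_0\|\le nb/t_f$. Commutation at equal times gives

$$
G^\dagger D_jG=D_j+\frac{n_0}{n}B_j\cos\theta_j. \tag{5}
$$

Differentiating (5) in $t$ shows that $\|[X_0,D_j]\|\le\beta_j$ almost everywhere.

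Let $\Pi$ project onto the Fourier modes in $\{-n,\dots,n\}^q$. It commutes with each $D_j$. Compressing $D_j$, $X_0$, and $GB_jG^\dagger$ (for $j>q$) to its range therefore defines a grid environment.

Let $\varphi(\theta)$ be the unit vector whose Fourier coefficients are proportional to $\cos^2(\pi k/2w)$ for $|k|\le w$ and vanish otherwise. Before normalization, their squares sum to $3w/4$ and their second differences are at most $\pi^2/(2w^2)$ in modulus. Hence $\|(1-\cos\theta)\varphi\|\le5/w^2$. Set $\chi=G(\psi\otimes\varphi^{\otimes q})$, so that

$$
\mathrm i\dot\chi=\Big(H+X_0+\sum_jS_j\otimes GB_jG^\dagger\Big)\chi.
$$

For $j\le q$, equation (5) and $n\ge64$ give

$$
\|(GB_jG^\dagger-D_j)\chi\|\le m\Big(\frac{2w+r}{n}+\frac5{w^2}\Big)\le4m\,n^{-2/3}\ln n. \tag{6}
$$

On a joint eigenspace of $B_1(t),\dots,B_q(t)$, each angle has wave function $f=\mathrm e^{\mathrm ix\sin\theta}\varphi$ with $|x|\le n_0$. For $\kappa=n^{-1/3}$ we have $\|f(\cdot\pm\mathrm i\kappa)\|\le\exp(n_0\sinh\kappa+\kappa w)$. By Parseval's identity, each of the two Fourier tails beyond $\pm n$ has norm at most

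$$
\exp\big(n_0(\sinh\kappa-\kappa)-\kappa r\big)\le\mathrm e^{1/5}n^{-2}.
$$

Consequently $\|(I-\Pi)\chi\|\le\eta$.

In the grid environment, the residual of $\Pi\chi$ is

$$
\Pi\Big(X_0+\sum_{j>q}S_j\otimes GB_jG^\dagger\Big)(I-\Pi)\chi+\sum_{j\le q}S_j\otimes\Pi(GB_jG^\dagger-D_j)\chi.
$$

By (6), its norm integrates to at most $(nb+a)\eta+4an^{-2/3}\ln n$. The vector $\Pi\chi(0)$ is the product of $\Phi$ with an environment vector. Normalizing it costs at most $\eta$, as does removing $\Pi$ at time $t_f$. Since $\chi(t_f)$ and $\psi(t_f)$ give the same value in (1), the claim follows from (2). ∎

## IV. Storage Functions for the Fidelity

We first state the dissipation inequality and show that it bounds the fidelity. We then show that its dual variables describe a physical Hamiltonian.

Block matrices below are indexed by $\mu,\nu\in\Gamma$, with blocks acting on $\mathcal K$. Their order is

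$$
d=(2n+1)^qN^2.
$$

We also write $D_j$ for the block matrix $\operatorname{diag}(\mu_jI)$. Put $S_0=I$ and $H_\mu=H+\sum_{j\le q}\mu_jS_j$. For a Hermitian family $P=(P_\mu)$, define the Hermitian block matrices

$$
L_j(P)_{\mu\nu}=\mathrm i(S_jP_\nu-P_\mu S_j).
$$

A pair $(P,Q)$ of Hermitian families is *dissipative at time $t$* if there are Hermitian block matrices $Y_j,Z_j$, for $1\le j\le p$, such that

$$
\begin{gathered}
Q_\mu+\mathrm i[H_\mu,P_\mu]\succeq\sum_{j=1}^pc_j(Y_j)_{\mu\mu}\quad(\mu\in\Gamma),\qquad Y_j\succeq\pm Z_j,\\
\sum_{j=1}^q\mathrm i[Z_j,D_j]=L_0(P),\qquad Z_j=L_j(P)\quad(j>q).
\end{gathered} \tag{7}
$$

For $q=1$, the off-diagonal blocks of $Z_1$ are the divided differences $(P_\nu-P_\mu)/(\nu-\mu)$. For $q=0$ and $Q=\dot P$, condition (7) reduces to

$$
\dot P+\mathrm i[H,P]\succeq m\sum_jY_j,\qquad Y_j\succeq\pm\mathrm i[S_j,P].
$$

**Lemma 3.** Suppose $P(t)$ is Lipschitz, $(P,\dot P)$ is dissipative almost everywhere, and

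$$
\Phi^\dagger P_\mu(0)\Phi\ge\gamma,\qquad P_\mu(t_f)\preceq\Phi_f\Phi_f^\dagger\qquad(\mu\in\Gamma). \tag{8}
$$

Then $\mathcal F_n^2\ge\gamma$.

*Proof.* For a grid environment, put $\mathbf P=\sum_\mu P_\mu\otimes\Pi_\mu$ and

$$
Z\circ X=\sum_{\mu,\nu}Z_{\mu\nu}\otimes\Pi_\mu X\Pi_\nu.
$$

This is a compression of $Z\otimes X$, so it is positive semidefinite whenever $Z$ and $X$ are. Adding $(Y_j+Z_j)\circ(c_jI+X_j)$ and $(Y_j-Z_j)\circ(c_jI-X_j)$ gives

$$
Z_j\circ X_j\succeq-c_j\sum_\mu(Y_j)_{\mu\mu}\otimes\Pi_\mu.
$$

Direct expansion gives $\mathrm i[S_j\otimes X_j,\mathbf P]=L_j(P)\circ X_j$ for $j=0$ and $j>q$. It also gives $(\mathrm i[Z_j,D_j])\circ X_0=Z_j\circ X_j$ for $1\le j\le q$. Therefore

$$
\dot{\mathbf P}+\mathrm i[\mathbf H,\mathbf P]=\sum_\mu\big(\dot P_\mu+\mathrm i[H_\mu,P_\mu]\big)\otimes\Pi_\mu+\sum_{j=1}^pZ_j\circ X_j\succeq0.
$$

Thus $\psi^\dagger\mathbf P\psi$ is nondecreasing. By (8), its initial value is at least $\gamma$ and its final value is at most $\mathcal F^2$. ∎

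A *flow* $(r,\sigma)$ consists of matrices $r_\mu\succeq0$ on $\mathcal K$ and Hermitian block matrices $\sigma_0,\dots,\sigma_p$. We require that $\sigma_0$ have zero diagonal blocks and that

$$
\sigma_j=\mathrm i[D_j,\sigma_0]\quad(1\le j\le q),\qquad\pm\sigma_j\preceq c_j\operatorname{diag}(r_\mu)\quad(1\le j\le p).
$$

Its *velocity* is $v_\mu=-\mathrm i(y_\mu-y_\mu^\dagger)$, where

$$
y_\mu=H_\mu r_\mu+\sum_{j=0\text{ or }j>q}\ \sum_\nu S_j(\sigma_j)_{\nu\mu}.
$$

Set $\Omega=\max_t\big(\|H\|+m\sum_{j=1}^p\|S_j\|\big)+2nb/t_f$. We exclude the trivial case $\Omega=0$.

**Lemma 4.** Let $(r,\sigma)$ be a flow.

(i) Suppose $r_\mu=\Psi_\mu\Psi_\mu^\dagger$ with $\Psi_\mu$ square and invertible, and let $\Psi=\operatorname{diag}(\Psi_\mu)$. Then $X_j=(\Psi^{-1}\sigma_j\Psi^{-\dagger})^T$ defines a grid Hamiltonian (4) with $\mathcal E_\mu=\mathbb C^{N^2}$ and $\|\mathbf H\|\le\Omega$. If the component of $\psi$ in $\mathcal K\otimes\mathcal E_\mu$ has coefficient matrix $\Psi_\mu$ for each $\mu$, then that of $\mathbf H\psi$ has coefficient matrix $y_\mu\Psi_\mu^{-\dagger}$.

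(ii) For every flow, $\sum_\mu\operatorname{Tr}v_\mu=0$ and $\sum_\mu\|v_\mu\|_1\le2\Omega\sum_\mu\operatorname{Tr}r_\mu$.

*Proof.* The flow inequalities give $\|X_j\|\le c_j$ for $j\ge1$. Since $\Psi$ commutes with the real diagonal matrices $D_j$, we have $X_j=\mathrm i[X_0,D_j]$ for $1\le j\le q$.

Averaging the conjugation by $\mathrm e^{\mathrm i\theta D_j/h}$ over $|\theta|\le\pi$ is a contraction, and it moves $X_0$ by at most $\pi\beta_j/(2h)$. Applying all $q$ averages leaves only the diagonal blocks of $X_0$, which vanish. Hence $\|X_0\|\le2\sum_j\beta_j/h$, and $\|\mathbf H\|\le\Omega$.

The operator $S\otimes X$ acts on a coefficient matrix $C$ by $C\mapsto SCX^T$. This gives the formula for $\mathbf H\psi$.

In the setting of (i), $\sum_\mu\operatorname{Tr}y_\mu=\psi^\dagger\mathbf H\psi$ is real, and Cauchy–Schwarz gives $\sum_\mu\|y_\mu\|_1\le\|\mathbf H\psi\|\|\psi\|$. This proves (ii) for invertible $r_\mu$. In general, replace $r_\mu$ by $r_\mu+\epsilon I$ and let $\epsilon\to0$. ∎

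## V. Robustness Margins

*a) A finite program.* Let $K$ be a multiple of $\tau$, and divide $[0,t_f]$ into $K$ steps of length $\delta=t_f/K$. The variables are $\gamma$ and Hermitian families $P^0,\dots,P^K$. Put $Q^\ell=(P^\ell-P^{\ell-1})/\delta$. Define $\gamma_{n,K}$ as the value of the semidefinite program

$$
\begin{aligned}
\sup\ \gamma\quad\text{subject to}\quad&(P^{\ell-1},Q^\ell)\text{ and }(P^\ell,Q^\ell)\text{ dissipative on step }\ell,\quad1\le\ell\le K,\\
&\Phi^\dagger P^0_\mu\Phi\ge\gamma,\qquad P^K_\mu\preceq\Phi_f\Phi_f^\dagger\qquad(\mu\in\Gamma).
\end{aligned} \tag{9}
$$

It has $O(pK)$ matrix variables of order at most $d$. Taking all variables zero shows that $\gamma_{n,K}\ge0$.

**Theorem 1.** For the uncertainty class of Section III, every $m>0$, every $n\ge64$, and every multiple $K$ of $\tau$,

$$
\sqrt{\gamma_{n,K}}-\epsilon_n\ \le\ \mathcal F_{\rm wc}(m)\ \le\ \sqrt{\gamma_{n,K}}+2\big(2\sqrt d+\Omega t_f\big)\sqrt{\frac{\Omega t_f}{K}}. \tag{10}
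$$

An optimal dual solution of (9) determines an admissible environment of dimension $d$ whose fidelity is at most the right-hand side.

*Proof.* Condition (7) is convex, and its data are constant on each step. The linear interpolation of any feasible point therefore satisfies Lemma 3. Together with Lemma 2, this proves the lower bound. It also shows that $\gamma_{n,K}\le1$.

*Dual variables.* The program is strictly feasible: take $P_\mu^\ell=(\ell-K-1)I$, $Z_j=0$, $\gamma=-K-2$, and each $Y_j$ a small positive multiple of $I$. Thus strong duality holds and optimal multipliers exist.

Write $\langle r,P\rangle=\sum_\mu\operatorname{Tr}(r_\mu P_\mu)$. The Lagrangian is

$$
\gamma+\sum_\mu w_\mu(\Phi^\dagger P_\mu^0\Phi-\gamma)+\sum_\mu\operatorname{Tr}\big[\rho_\mu^K(\Phi_f\Phi_f^\dagger-P_\mu^K)\big]
$$

plus, for each of the $2K$ copies of (7), $\delta/2$ times

$$
\begin{aligned}
&\sum_\mu\operatorname{Tr}\Big[r_\mu\Big(Q_\mu+\mathrm i[H_\mu,P_\mu]-\sum_jc_j(Y_j)_{\mu\mu}\Big)\Big]+\operatorname{Tr}\Big[\sigma_0\Big(L_0(P)-\sum_{j=1}^q\mathrm i[Z_j,D_j]\Big)\Big]\\
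&\quad+\sum_{j=1}^p\operatorname{Tr}\big[M_j^+(Y_j+Z_j)+M_j^-(Y_j-Z_j)\big].
\end{aligned}
$$

Here $Z_j=L_j(P)$ has been substituted for $j>q$. The multipliers $w_\mu$, $\rho_\mu^K$, $r_\mu$, and $M_j^\pm$ are nonnegative. The multiplier $\sigma_0$ is Hermitian, and its diagonal blocks do not contribute, so we set them to zero.

At optimal multipliers the Lagrangian is affine and bounded above, hence constant. Its coefficient of $Y_j$ gives $M_j^++M_j^-=c_j\operatorname{diag}(r_\mu)$. Put $\sigma_j=M_j^+-M_j^-$. For $j\le q$, the coefficient of $Z_j$ gives $\sigma_j=\mathrm i[D_j,\sigma_0]$. Each copy of (7) thus yields a flow, and its term reduces to $\langle r,Q\rangle+\langle v,P\rangle$.

Label the two flows on step $\ell$ by $-$ and $+$, for its left and right endpoints, and denote their average by a bar. Put $\rho_\mu^0=w_\mu\Phi\Phi^\dagger$. The coefficient of $\gamma$ gives $\sum_\mu w_\mu=1$. The coefficients of $P^0,\dots,P^K$ say precisely that there are Hermitian families $\rho^1,\dots,\rho^{K-1}$ with

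$$
\rho^{\ell-1}=\bar r^\ell-\tfrac\delta2v^{\ell,-},\qquad\rho^\ell=\bar r^\ell+\tfrac\delta2v^{\ell,+}\qquad(1\le\ell\le K). \tag{11}
$$

The constant term is

$$
\gamma_{n,K}=\sum_\mu\Phi_f^\dagger\rho_\mu^K\Phi_f. \tag{12}
$$

By (11) and Lemma 4(ii), each $\bar r^\ell$ has total trace one. Hence $r^{\ell,\pm}$ has total trace at most two, and $\sum_\mu\|v_\mu^{\ell,\pm}\|_1\le4\Omega$.

*A positive path.* Let $\kappa=4\Omega\delta$. Define $\rho_\mu(t)$ as $\kappa I$ plus the linear interpolation of the $\rho_\mu^\ell$. On step $\ell$, put $z_\mu(t)=\rho_\mu(t)-\kappa I-\bar r_\mu^\ell$. By (11),

$$
\sum_\mu\|z_\mu\|_1\le\kappa/2,\qquad\rho_\mu(t)\succeq\bar r_\mu^\ell+\tfrac\kappa2I,\qquad\dot\rho=\bar v^\ell.
$$

Therefore $(\rho(t),\bar\sigma^\ell)$ is a flow. Let $y_\mu(t)$ refer to this flow, and put $E_\mu=\mathrm i[H_\mu,z_\mu]$. Its velocity is $\bar v^\ell_\mu-E_\mu$, so

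$$
\dot\rho_\mu=C_\mu+C_\mu^\dagger,\qquad C_\mu:=-\mathrm iy_\mu+\tfrac12E_\mu,\qquad\sum_\mu\|E_\mu\|_1\le\Omega\kappa.
$$

*The environment.* Solve the linear equation

$$
\dot\Psi_\mu=C_\mu\rho_\mu^{-1}\Psi_\mu,\qquad\Psi_\mu(0)=\rho_\mu(0)^{1/2}.
$$

Both $\Psi_\mu\Psi_\mu^\dagger$ and $\rho_\mu$ solve $\dot R=C_\mu\rho_\mu^{-1}R+R\rho_\mu^{-1}C_\mu^\dagger$ with the same initial value. They are therefore equal, and

$$
\dot\Psi_\mu=-\mathrm iy_\mu\Psi_\mu^{-\dagger}+\tfrac12E_\mu\Psi_\mu^{-\dagger}.
$$

Lemma 4(i) now supplies a grid Hamiltonian $\mathbf H(t)$. Since $\|\Psi_\mu^{-1}\|\le\sqrt{2/\kappa}$, the vector $\psi(t)$ with blocks $\Psi_\mu(t)$ has residual of norm at most $\Omega\sqrt\kappa$.

The unit vector with blocks $\sqrt{w_\mu}\,\Phi\Phi^\dagger$ has the form $\Phi\otimes e$. Comparing eigenvalues shows that it lies within $\sqrt{d\kappa}$ of $\psi(0)$. By (12),

$$
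\|(\Phi_f^\dagger\otimes I)\psi(t_f)\|^2=\gamma_{n,K}+|\Gamma|\kappa.
$$

By (2), the true evolution from $\Phi\otimes e$ thus has fidelity at most $\sqrt{\gamma_{n,K}}+(2\sqrt d+\Omega t_f)\sqrt\kappa$. This is the upper bound in (10). ∎

*b) The exact test.* Both error terms in (10) can be made arbitrarily small by choosing first $n$ and then $K$. This gives the following.

**Corollary 1.** A level $m>0$ satisfies $m<\mathcal M$ if and only if, for some $n$ and $K$, program (9) has a feasible point with $\gamma>(\mathcal F_{\rm Th}+\epsilon_n)^2$. For fixed $q$, a program of size polynomial in $N$, $p$, $\tau$, $b$, $t_f\max_t(\|H\|+m\sum_j\|S_j\|)$, and $1/\epsilon$ determines $\mathcal F_{\rm wc}(m)$ to within $\epsilon$.

Unless $\mathcal F_{\rm wc}(m)=\mathcal F_{\rm Th}$, refinement therefore ends with either a certificate or an explicit violating environment. By Lemma 1, a violation can also be produced by a time-independent bath.

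**Remark 1.** The upper error term in (10) plays no part in certification. For $q=0$, every feasible point of (9) proves $\mathcal F_{\rm wc}^2\ge\gamma$, however coarse the time steps are.

## VI. Sensitivity and the Margin

The case study in [1] finds that nominal sensitivity does not consistently rank controllers by margin. We now determine how optimistic a first-order estimate can be for the model (3).

In this section $q=0$ and $U(t_f)=U_f$ up to a phase. The scalar part of each $S_j$ contributes only an environment Hamiltonian, which a change of frame removes without affecting the norm bounds. Let $A_j(t)$ be the traceless part of $U(t)^\dagger S_j(t)U(t)$. We use the inner product $\langle Z,A\rangle_2=N^{-1}\operatorname{Tr}(Z^\dagger A)$ and its norm $\|\cdot\|_2$. Define

$$
\Lambda=\sup_{u_j(t)\in[-1,1]}\Big\|\int_0^{t_f}\sum_ju_j(t)A_j(t)\,dt\Big\|_2,
$$

and assume $\Lambda>0$. This is the largest first-order sensitivity of the propagator, modulo its phase, over all scalar waveforms. It predicts the margin $\sqrt{1-\mathcal F_{\rm Th}^2}/\Lambda$.

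*a) Normal form.* Approximate the $B_j$ by step functions and apply the Lie–Trotter formula. The interaction-picture propagator is then a limit of finite products of factors $\exp(-\mathrm i\hat A_k\otimes\hat B_k)$. Here $\|\hat B_k\|\le1$, the index $k$ runs over pairs of a structure $j$ and a cell of a time partition, and $\hat A_k$ is the integral of $mA_j$ over that cell. In particular, $\|\sum_ku_k\hat A_k\|_2\le m\Lambda$ for all $u_k\in[-1,1]$. It suffices to treat these products, omitting factors with $\hat A_k=0$.

The little Grothendieck theorem [16, Sec. 5] states that, for vectors in a real Hilbert space with this property, there is a probability vector $w$ such that

$$
\Big\|\sum_ku_k\hat A_k\Big\|_2^2\le\frac\pi2m^2\Lambda^2\sum_kw_ku_k^2\qquad\text{for all real }u. \tag{13}
$$

By duality, $\sum_k|\langle Z,\hat A_k\rangle_2|^2/w_k\le\frac\pi2m^2\Lambda^2\|Z\|_2^2$. This holds for Hermitian $Z$, and hence for all $Z$ by separating Hermitian and skew-Hermitian parts. Summing over an orthonormal basis and applying Cauchy–Schwarz gives

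$$
\sum_k\|\hat A_k\|_2\le\sqrt{\pi/2}\,Nm\Lambda.
$$

Run factor $k$ for a time equal to the average of $w_k$ and $\|\hat A_k\|_2/\sum_l\|\hat A_l\|_2$. The product becomes $W(1)$, where $\mathrm i\dot W=(A\otimes B)W$ and $W(0)=I$. The functions $A(t)$ and $B(t)$ are piecewise constant, $A$ is traceless, and $\|B\|\le1$. With $\lambda=3m\Lambda$,

$$
\int_0^1|\langle Z,A(t)\rangle_2|^2dt\le\lambda^2\|Z\|_2^2,\qquad\|A(t)\|_2\le N\lambda. \tag{14}
$$

For an interval $J$, put $\Theta_J=\int_JA\otimes B\,dt$. Write $\psi_0=\Phi\otimes e$ and $\psi(t)=W(t)\psi_0$.

**Lemma 5.** For every operator $T$ on $\mathbb C^N\otimes\mathcal E$ and every $g\in\mathcal E$ with $\|g\|\le1$,

$$
\|\Theta_J\|\le N\lambda|J|^{3/4},\qquad\|(I\otimes g^\dagger)\Theta_JT\psi_0\|\le\lambda|J|^{1/2}\|T\|.
$$

*Proof.* Take two unit vectors in $\mathbb C^N\otimes\mathcal E$, with Schmidt coefficients $s_x$ and $s'_y$. In their Schmidt bases, the matrix element of $\Theta_J$ is $\sum_{x,y}s_xs'_y\int_JA_{xy}B_{xy}\,dt$. Put $G_{xy}=\int_J|A_{xy}|^2dt$. The squared modulus of the matrix element is at most

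$$
\Big(\sum_{x,y}s_xs'_yG_{xy}\Big)\int_J\sum_{x,y}s_xs'_y|B_{xy}|^2dt.
$$

The matrix $(|B_{xy}|^2)$ has row and column sums at most one, so the integral is at most $|J|$. By (14), $G_{xy}\le N\lambda^2$ and $\sum_{x,y}G_{xy}\le N^3\lambda^2|J|$. The first factor is therefore at most $\|G\|_F\le N^2\lambda^2|J|^{1/2}$. This proves the first bound.

For the second, take an orthonormal basis $(e_l)$ of $\mathcal E$ and put $T_l=(I\otimes e_l^\dagger)T(I\otimes e)$. Then $\sum_lT_l^\dagger T_l\preceq\|T\|^2I$. Every unit vector in $\mathcal K$ is $Z\Phi$ with $\|Z\|_2=1$, and

$$
|\langle Z\Phi\otimes g,(A\otimes B)T\psi_0\rangle|^2\le\sum_l|\langle ZT_l^\dagger,A\rangle_2|^2.
$$

By (14), the integral of the right-hand side is at most $\lambda^2\sum_l\|ZT_l^\dagger\|_2^2\le\lambda^2\|T\|^2$. Cauchy–Schwarz in time completes the proof. ∎

*b) Short intervals.* The next estimate uses dyadic refinement, as in Young's integral [17].

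**Lemma 6.** Suppose $x:=N^{5/14}\lambda\le1/6$. If $0\le t-s\le N^{-6/7}$ and $\|g\|\le1$, then

$$
\|(I\otimes g^\dagger)(\psi(t)-\psi(s))\|\le2\lambda\sqrt{t-s}.
$$

*Proof.* For $|J|\le N^{-6/7}$, let $W_J$ be the propagator over $J$. Put $\omega_J=N\lambda|J|^{3/4}\le x$ and $R_J=W_J-I+\mathrm i\Theta_J$. We claim that $\|R_J\|\le5\omega_J^2$. By Lemma 5, this implies $\|W_J-I\|\le2\omega_J$.

The claim holds on all sufficiently short intervals, because $\|R_J\|=O(|J|^2)$. If $J$ has halves $J_1,J_2$, then

$$
R_J=R_{J_1}+R_{J_2}+(W_{J_2}-I)(W_{J_1}-I).
$$

The claim for the halves gives $\|R_J\|\le14\cdot2^{-3/2}\omega_J^2\le5\omega_J^2$. It therefore holds by induction.

Now $\mathrm i(W(t)-W(s))$ is the limit of the sums $\sum_J\Theta_JW(\min J)$ over dyadic partitions of $[s,t]$. Passing from $2^{k-1}$ to $2^k$ cells adds $2^{k-1}$ terms $\Theta_JT$, each with $|J|=2^{-k}(t-s)$ and $\|T\|\le2x\,2^{-3k/4}$. The second bound in Lemma 5 gives the total

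$$
\lambda\sqrt{t-s}\,\Big(1+x\sum_{k\ge1}2^{-k/4}\Big)\le2\lambda\sqrt{t-s}.\qquad∎
$$

**Theorem 2.** For a perfect nominal gate and $q=0$,

$$
1-\mathcal F_{\rm wc}(m)\le324\,N^{5/7}m^2\Lambda^2,\qquad\text{and hence}\qquad\mathcal M\ge\frac{\sqrt{1-\mathcal F_{\rm Th}}}{18\,N^{5/14}\Lambda}.
$$

*Proof.* We must show that $1-\mathcal F\le36x^2$, so we may assume $x\le1/6$. Put $\chi(t)=\psi(t)-\psi_0$, $y=\max_t\|\chi(t)\|$, and $g(t)=B(t)e$. Since $\|\chi\|^2=2-2\operatorname{Re}\langle\psi_0,\psi\rangle$ and $A$ is traceless,

$$
\frac{d}{dt}\|\chi\|^2\le2|\langle A(t)\Phi\otimes g(t),\chi(t)\rangle|.
$$

Divide $[0,1]$ into $\lceil N^{5/7}\rceil$ equal intervals. On an interval $J$ with left endpoint $s$, write $\chi(t)=\chi(s)+(\psi(t)-\psi(s))$.

By (14) and Cauchy–Schwarz,

$$
\int_J|\langle A\Phi\otimes g,\chi(s)\rangle|\,dt\le\lambda y|J|^{1/2}.
$$

These terms sum to at most $\sqrt2\,xy$.

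For each fixed $t\in J$, split $[s,t]$ into at most $2N^{1/7}$ pieces of length at most $N^{-6/7}$. Lemma 6 gives

$$
\|(I\otimes g(t)^\dagger)(\psi(t)-\psi(s))\|\le4\lambda N^{-2/7}.
$$

Since $\|A\Phi\|\le N\lambda$, these terms integrate to at most $4x^2$.

It follows that $y^2\le2\sqrt2\,xy+8x^2$, so $y\le5x$. Finally, $\mathcal F\ge\operatorname{Re}\langle\psi_0,\psi(1)\rangle\ge1-y^2/2$. ∎

The bound is uniform in the gate time and in the numbers of structures and pulses.

**Remark 2.** Let $\mathcal M_{\rm sc}\ge\mathcal M$ be the margin for scalar waveforms only. For a fixed controller as in this section,

$$
\limsup_{\mathcal F_{\rm Th}\to1}\mathcal M_{\rm sc}/\mathcal M\le\sqrt{\pi/2}.
$$

Indeed, $\sqrt{1-\mathcal F^2}=\|\int\sum_jA_j\Phi\otimes B_je\,dt\|+O(m^2)$, uniformly in the environment. For scalars, the supremum of the first term is $m\Lambda$. For operators, applying (13) to the real and imaginary part of each environment coordinate bounds it by $\sqrt{\pi/2}\,m\Lambda$. In this limit, Corollary 1 therefore also gives the margin for simultaneous, arbitrarily varying scalar parameters to within a factor of $1.26$.

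## VII. Case Study: Two Idle Gates

Both examples are analytic, with $H=0$, $U_f=I$, $q=0$, and control intervals of unit length.

*a) Scalar margins do not protect against a bath.* Take $t_f=1$ and $S_j=|0\rangle\langle j|+|j\rangle\langle0|$ for $1\le j<N$. A scalar perturbation of level $m$ has trace norm at most $2m\sqrt N$. Hence $\mathcal F\ge1-2m/\sqrt N$, and

$$
\mathcal M_{\rm sc}\ge(1-\mathcal F_{\rm Th})\sqrt N/2.
$$

Now take $\mathcal E=\mathbb C^N$, $e=|0\rangle$, and $B_j=\frac\pi2S_j$. Each $|j\rangle|0\rangle$ with $j\ge1$ evolves to $-\mathrm i|0\rangle|j\rangle$, so $\mathcal F\le1/N$. Thus $\mathcal M\le\pi/2$ once $N\ge1/\mathcal F_{\rm Th}$. At a fixed threshold, the two margins can differ by a factor of order $\sqrt N$.

*b) The exponent $5/14$ is attained.*

**Theorem 3.** For every $0<\mathcal F_{\rm Th}<1$ and $N\ge9/\mathcal F_{\rm Th}$, there are structures for the idle gate in dimension $N$, with $q=0$, such that

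$$
\mathcal M\le\frac{50}{(\mathcal F_{\rm Th}N)^{5/14}\Lambda}.
$$

*Proof.* Let $k=\lfloor(\mathcal F_{\rm Th}N/9)^{1/7}\rfloor$, and choose a prime $L$ with $2k^3<L<4k^3$. Split $\mathbb C^N$ orthogonally into:

- $k^5$ *stores* $V_\ell$, each of dimension $k^2$;
- two groups of $L$ *carriers*, each carrier of dimension $k^4$;
- the remaining basis vectors $|x\rangle$, called *sources*.

Stores and carriers have total dimension at most $9k^7\le\mathcal F_{\rm Th}N$.

The environment is the direct sum of $\mathbb Ce$ and a second space, which is a copy of all stores and carriers tensored with a register holding a source label. Let $\phi_V$ be the standard maximally entangled unit vector of a block $V$ and its copy.

*Operations.* Each operation lasts one control interval. Its Hamiltonian is a sum of terms $\alpha(T\otimes C+T^\dagger\otimes C^\dagger)$, where $\alpha$ is real, $\|C\|\le1$, and $T$ maps one subspace into an orthogonal one. Such a term is admissible at level one for the two structures $\alpha(T+T^\dagger)$ and $\mathrm i\alpha(T-T^\dagger)$, which are active on that interval only. Define the *cost* of an operation as $\sum\alpha^2\|T\|_F^2$.

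A *pump* into a store $V$ uses $T=|z\rangle\langle x|$ and $C=\mathrm i|z,x\rangle e^\dagger$, for all sources $x$ and basis vectors $z$ of $V$, with $\alpha=\vartheta/k$. For every $x$, it rotates $|x\rangle\otimes e$ toward $\phi_V\otimes|x\rangle$ through the angle $\vartheta$. Its cost is at most $N\vartheta^2$.

A *transfer* acts on blocks $V,V'$ of dimensions $s,s'$, with $s$ dividing $s'$. Let $T$ range over an orthogonal basis of the maps $V\to V'$ consisting of $ss'$ isometries. Generalized Pauli matrices onto $s'/s$ orthogonal subspaces of $V'$ give such a basis. Then

$$
\sum_TT\otimes\bar T=s\sqrt{ss'}\,\phi_{V'}\phi_V^\dagger.
$$

With $C=\mathrm i\bar T$ and $\alpha=\vartheta/(s\sqrt{ss'})$, the transfer rotates $\phi_V$ toward $\phi_{V'}$ through $\vartheta$, which may have either sign. It fixes the label and the states $|x\rangle\otimes e$. Its cost is $\vartheta^2/s$.

*Schedule.* For $\ell=1,\dots,k^5$, pump into $V_\ell$ through $\pi/(2k^5)$. If $\ell<k^5$, then move $\phi_{V_\ell}$ to $\phi_{V_{\ell+1}}$ along a path of $2k$ distinct carriers, as follows.

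- At each of the first $k$ carriers, rotate from $V_\ell$ toward that carrier through $\pi/(2k)$.
- At each of the last $k$ carriers, rotate from that carrier toward $V_{\ell+1}$ through $\pi/(2k)$.
- Between consecutive carriers, transfer through $\pi/2$.

The complete transfers carry the accumulated amplitude forward, so the small angles add. Each move therefore maps $\phi_{V_\ell}$ exactly to $\phi_{V_{\ell+1}}$. For the same reason, the whole schedule maps $|x\rangle\otimes e$ to $\phi_{V_{k^5}}\otimes|x\rangle$. No source contributes to (1), so $\mathcal F\le9k^7/N\le\mathcal F_{\rm Th}$. Hence $\mathcal M\le1$.

*Sensitivity.* We choose the paths so that no pair of blocks is used twice. Label a group of carriers by $\mathbb Z_L$. The differences $1,\dots,k^3$ give $k^3$ edge-disjoint Hamiltonian cycles, and each cycle contains $k^2$ disjoint paths of $2k$ vertices. This supplies $k^5$ edge-disjoint paths. Alternating between the two groups ensures that no store meets the same carrier twice.

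All structures are now traceless and mutually orthogonal, so $N\Lambda^2$ is four times the total cost. Adding the pumps, the store–carrier transfers, and the carrier–carrier transfers gives

$$
N\Lambda^2\le\pi^2\Big(\frac N{k^5}+2k^2+2k^2\Big)\le\frac{16N}{k^5}.
$$

Since $k\ge\frac12(\mathcal F_{\rm Th}N/9)^{1/7}$, we obtain $\mathcal M\Lambda\le4k^{-5/2}\le50(\mathcal F_{\rm Th}N)^{-5/14}$. ∎

Theorems 2 and 3 show that, at each fixed threshold, the infimum of $\mathcal M\Lambda$ over perfect gates and structures with $q=0$ is $\Theta(N^{-5/14})$.

## VIII. Conclusion

For finite-dimensional, initially uncorrelated environments with norm-bounded couplings, the fidelity margin has an exact LMI characterization. It includes rate bounds on couplings that commute at equal times, and so connects the static scalar margin to the margin against an arbitrarily fast bath. The same program supplies a certificate and, through its dual, a nearly worst environment. For perfect gates without rate bounds, first-order sensitivity controls this margin from below up to a factor of sharp order $N^{5/14}$ at a fixed threshold.

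The program size is polynomial in $N$, not in the number of qubits, and is exponential in $q$. The discretization bounds have not been optimized, and we have not tested numerical performance. Noncommuting rate-bounded couplings, unbounded couplings, and initial correlations remain open.
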